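# Reward Shaping for an Unknown Reward Strength: A Competitive Analysis Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (2026) showed that the best reward model with values in $[0,B]$ for KL-regularized alignment is a threshold on the user's utility. The threshold depends on the KL coefficient $\beta$, which is often chosen after the reward model is released. We determine what it costs to serve every $\beta\in[\beta_{\min},\beta_{\max}]$ with one reward model. Let $R=\beta_{\max}/\beta_{\min}$. An explicit reward bounded by $(1+\ln R)B$ obtains, at every $\beta$, at least half the utility gain of the best $B$-bounded reward tuned to that $\beta$. With any smaller factor, no constant fraction can be guaranteed. Hard and sigmoid thresholds need the factor $R$. A staircase reward with factor at most $2+\log_2R$ obtains the entire gain. When the bound cannot be raised, we find the exponent of the best guaranteed fraction. We also show that, under a prior on $\beta$, every optimal reward is a soft threshold of an explicit form.

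## 1 Introduction

A reward model steers a language model only as far as the KL penalty allows, so reporting the user's true utility is usually not the best way to serve that user. Wang et al. (2026) made this precise with a Stackelberg game. A reward provider chooses a reward with values in $[0,B]$, where the bound guards against reward hacking, and the language model best responds. The optimal reward pays $B$ above a utility threshold and nothing below it.

This solution assumes that the provider knows the KL coefficient $\beta$. In practice, a reward model is published once and each downstream user tunes $\beta$. Early stopping raises the same issue, because $N$ multiplicative-weights steps of size $\epsilon$ produce the aligned policy for $1/\beta=N\epsilon$.

The right threshold is sensitive to this choice. A strongly regularized model cannot reach rare excellent responses, so it should be paid for common good ones. A weakly regularized model that is paid for good responses has little reason to look for excellent ones. This leads to our question:

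<p align="center"><i>How large a reward bound does one reward model need in order to compete with the optimal reward at every KL coefficient?</i></p>

We make three contributions. (1) We show that the answer is exactly $(1+\ln R)B$ for any fraction of the gain up to one half, while the shaping family of Wang et al. needs $RB$. The upper bound is non-asymptotic and holds for every base policy and utility (Sections 4.1–4.3). (2) We give a staircase reward that recovers the entire gain with bound at most $(2+\log_2R)B$, and show that its height is optimal among rewards that depend only on ranks (Section 4.4). (3) For the original bound $B$, we determine the best guaranteed fraction up to a polynomial factor when $R\ge1+\sqrt2$, and we derive the form of the Bayes-optimal reward (Section 5). The paper is theoretical and reports no experiments.

## 2 Related Work

**Reward Shaping for Alignment.** The closest work is Wang et al. (2026), whose game is the case $R=1$ of ours. Fu et al. (2025) recommend bounded rewards that rise quickly and then saturate. Rewards built from quantiles under the base policy appear in Gui et al. (2024), Balashankar et al. (2025) and Matrenok et al. (2026). Top-quantile policies appear in Taylor (2016) and Sriraman and Block (2026). We borrow the quantile viewpoint. To our knowledge, no earlier work compares one bounded reward with the optimal bounded rewards for a range of KL coefficients.

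**Followers with Unknown Parameters.** Zhang (2026) studies a leader who faces a logit follower of unknown rationality and learns through repeated play. Our leader commits once and receives no feedback. In contract terms, $\beta$ is a private cost per unit of effort, as in Alon et al. (2021). Robust and approximately optimal contracts are studied by Carroll (2015) and Dütting et al. (2019). Saig et al. (2024) minimize the budget of a contract that implements one fixed action under uncertain costs. In our problem, the behavior to be induced changes with the cost.

**Competitive Analysis.** Giving an uninformed designer more resources than an informed one follows Sleator and Tarjan (1985) and Bulow and Klemperer (1996). Our main lower bound adapts the information-rent argument of Myerson (1981). The expression $1+\ln R$ is familiar from online knapsack (Zhou et al., 2008). The function $g_k$ in Appendix A.5 appears in Delbaen's (2013) comonotone bound for expectiles.

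## 3 Limitation of Threshold Reward Shaping

**Notation.** Prompts can be treated separately, so we fix one and omit it. An *instance* consists of a finite response set $Y$, a base policy $\rho_0$ with full support, and a user utility $u:Y\to\mathbb R$. We write a reward as $r=B\phi$ and call $\lambda=B/\beta$ the *strength*. A reward $\phi$ has *height* $C$ if $0\le\phi\le C$.

### 3.1 Stackelberg Reward Shaping

At strength $\lambda$, the KL-regularized best response to $\phi$ is
$$\rho_\lambda(y)=\frac{\rho_0(y)e^{\lambda\phi(y)}}{Z(\lambda)},\qquad Z(\lambda)=\mathbb E_{\rho_0}\big[e^{\lambda\phi}\big].$$
The user's utility, the gain over the base policy, and the Stackelberg-optimal gain are
$$U_\lambda(\phi)=\mathbb E_{\rho_\lambda}[u],\qquad G_\lambda(\phi)=U_\lambda(\phi)-\mathbb E_{\rho_0}[u],\qquad G^*_\lambda=\max_{0\le\phi\le1}G_\lambda(\phi).$$

Wang et al. (2026, Theorem 1) prove that a maximizer equals $1$ where $u>m$ and $0$ where $u<m$, with $m$ equal to the resulting expected utility. In practice they use the relaxation $\sigma(\alpha(u-m))$, where $\sigma$ is the sigmoid and $\alpha>0$. By an *SRS reward* we mean any positive multiple of a hard or sigmoid threshold, with arbitrary $m$ and $\alpha$.

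### 3.2 Limitation of a Single Threshold

**Motivating example: good and excellent answers.** Let a good response have base probability $0.1$ and utility $1$. Let an excellent response have base probability $10^{-4}$ and utility $10$. The remaining response has utility $0$.

When $e^\lambda=10$, it is optimal to reward both the good and the excellent response, which gains $0.43$. Rewarding only the excellent one gains $0.009$. When $e^\lambda=10^4$, it is optimal to reward only the excellent response, which gains $4.95$. Rewarding both gains $0.91$. A fourfold error in $\beta$ therefore forfeits $98\%$ of the gain in one direction and $82\%$ in the other.

## 4 Reward Shaping for an Interval of Strengths

Section 4.1 defines the price of not knowing the strength, and Section 4.2 determines it. Section 4.3 turns the construction into a reward on responses. Section 4.4 shows how to recover the entire gain.

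### 4.1 Game Formulation

Let $a=B/\beta_{\max}$ and $b=B/\beta_{\min}$, so that $R=b/a$.

- **Leader:** The reward provider knows the instance and the interval $[a,b]$, and commits to one reward $\phi$.
- **Follower:** The language model has some strength $\lambda\in[a,b]$ and responds with $\rho_\lambda$.

**Definition 1 (Price of an unknown strength).** A reward $\phi$ is *$\gamma$-competitive* if
$$G_\lambda(\phi)\ge\gamma\,G^*_\lambda\qquad\text{for all }\lambda\in[a,b].$$
The *price* $P(R,\gamma)$ is the infimum of all $C$ such that, for every interval with $b/a=R$, every instance has a $\gamma$-competitive reward of height $C$.

One solution is to take the optimal threshold for strength $b$ and multiply it by $R$. Within the SRS family, nothing better is possible.

**Theorem 1 (Thresholds pay a linear price).** *Let $R>1$ and $\gamma\in(0,1]$. If the leader is restricted to SRS rewards, the price is exactly $R$.*

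The proof is in Appendix A.4.

### 4.2 Characterizing the Price

We describe responses by the log-odds of their rank. Let $T$ be a standard logistic random variable, and put
$$q(t)=\Pr(T\ge t)=\frac1{1+e^t}.$$
List the responses in order of increasing utility, and assign them consecutive intervals $I_y\subset\mathbb R$ with $\Pr(T\in I_y)=\rho_0(y)$. Then $T$ selects a response with law $\rho_0$, and $u$ becomes a nondecreasing function of $T$.

**Definition 2 (Rank reward).** A *rank reward* is a bounded measurable function $\psi$ of $T$. At strength $\lambda$ it induces the law $\Pr_\lambda$ with density $e^{\lambda\psi}/\mathbb E[e^{\lambda\psi}]$ relative to the law of $T$. Height, utility, gain and competitiveness are defined as before.

A rank reward may vary inside an interval $I_y$. Section 4.3 removes this variation without loss. The next lemma reduces competitiveness to a condition that does not involve the instance.

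**Lemma 1 (Median criterion).** *Let $\psi$ be a nondecreasing rank reward. Put $S=\Pr_\lambda(T\ge\lambda)$ and $q=q(\lambda)$. On every instance,*
$$G_\lambda(\psi)\ge\frac{S-q}{1-2q}\,G^*_\lambda .$$
*In particular, if $S\ge\frac12$, then $G_\lambda(\psi)\ge S\,G_\lambda^*$.*

It therefore suffices to place the median of $T$ at or above $\lambda$, for all $\lambda\in[a,b]$ at once.

**Definition 3 (Logarithmic reward).** Let $A(\lambda)=\int_0^\infty(1+v/\lambda)^\lambda e^{-v}\,dv$. Set $\eta=b^{-1}\ln A(b)$ if $b>1$, and $\eta=0$ otherwise. Define
$$\psi_{\log}(t)=\begin{cases}0&t<a,\\ 1-\eta+\ln(t/a)&a\le t<b,\\ 1+\ln R&t\ge b.\end{cases}$$

**Theorem 2 (The price is $1+\ln R$).** *Let $R>1$.*

1. *The rank reward $\psi_{\log}$ is nondecreasing, and $\Pr_\lambda(T\ge\lambda)\ge\frac12$ for all $\lambda\in[a,b]$. Consequently, every instance has a $\frac12$-competitive reward of height $1+\ln R$.*
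2. *Let $C<1+\ln R$ and $\gamma\in(0,1]$. For all sufficiently large $a$, some instance has no $\gamma$-competitive reward of height $C$.*

*Hence $P(R,\gamma)=1+\ln R$ for every $\gamma\in(0,\frac12]$.*

Lemma 1 is proved in Appendix A.1, and Theorem 2 in Appendices A.2 and A.3.

The intuition for the logarithm is as follows. The follower's optimal value $F(\lambda)=\lambda^{-1}\ln Z(\lambda)$ satisfies $F'(\lambda)=D_{\mathrm{KL}}(\rho_\lambda\|\rho_0)/\lambda^2$. On hard instances, a competitive policy must move about $\lambda$ nats at strength $\lambda$. So $F$ grows by about $\ln R$ across the interval. This is the information rent of the least regularized follower, and moving that follower $b$ nats takes one further unit of height.

For large strengths the transition is sharp. Below $1+\ln R$ the guaranteed fraction tends to zero, and above it the fraction tends to one.

**Corollary 1.** *For $0<\epsilon\le0.3$, every instance has a $(1-e^{-\epsilon^2a})$-competitive reward of height $(1+\epsilon)^2(1+\ln R)$.*

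### 4.3 Computing the Reward Model

A reward model must give each response a single number, and in general no number reproduces $\mathbb E[e^{\lambda\psi}\mid T\in I_y]$ for all $\lambda$. We choose the number so that the error favors the user at every strength.

Let $\psi$ be a nondecreasing rank reward. The function $m(\lambda)=U_\lambda(\psi)$ is continuous and nondecreasing. For each response $y$, choose $\lambda_y\in[a,b]$ with $m(\lambda_y)=u(y)$, which can be done by bisection. If $u(y)<m(a)$, take $\lambda_y=a$. If $u(y)>m(b)$, take $\lambda_y=b$. Define
$$\phi(y)=\frac1{\lambda_y}\ln\mathbb E\big[e^{\lambda_y\psi(T)}\,\big|\,T\in I_y\big].\tag{1}$$

**Lemma 2 (Lossless rounding).** *The reward (1) satisfies $\inf\psi\le\phi\le\sup\psi$, and $U_\lambda(\phi)\ge U_\lambda(\psi)$ for all $\lambda\in[a,b]$.*

The proof is in Appendix A.1.

### 4.4 Recovering the Entire Gain

Let $Q=q(T)$ be the base probability of a higher rank. It is uniform on $(0,1)$. The following reward adds one unit each time this probability is squared.

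**Definition 4 (Staircase reward).** Write $R=2^js$ with $j\ge0$ an integer and $s\in[1,2)$. Let $q_0=q(sa)$ and $q_{i+1}=q_i^2$. Define
$$\psi_{\rm st}=(1+s)\,\mathbf 1[Q\le q_0]+\sum_{i=1}^j\mathbf 1[Q\le q_i].$$
Its height is $C_{\rm st}=j+s+1\le2+\log_2R$.

**Theorem 3 (Exact price for rank rewards).** *Let $R\ge1$.*

1. *On every instance and at every $\lambda\in[a,b]$, the law of $u$ under $\psi_{\rm st}$ stochastically dominates its law under every reward of height $1$. Hence $P(R,1)\le C_{\rm st}$.*
2. *If $C<C_{\rm st}$ and $a$ is sufficiently large, no single rank reward of height $C$ is $1$-competitive on all instances.*

The proof is in Appendix A.5. It also shows that height $2+\lceil\log_2(1+b/\ln2)\rceil$ recovers the entire gain however small $a$ is, so no upper bound on $\beta$ is needed.

For $R=100$, SRS rewards need height $100$ to guarantee any constant fraction of the gain. Height $5.61$ guarantees half of it, and height $8.57$ guarantees all of it.

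## 5 Shaping under the Original Reward Bound

### 5.1 Worst-Case Strength

Suppose the height must stay at $1$. The best guaranteed fraction then decays exponentially in $b$, and we can identify the exponent.

**Theorem 4 (Best fraction at height one).** *Let $\delta=3-2\sqrt2\approx0.172$.*

1. *If $b\ge2$, every instance has a reward of height $1$ that is $\gamma$-competitive with $\gamma=e^{-\delta b}/(30b^2)$.*
2. *If $R\ge1+\sqrt2$ and $b$ is sufficiently large, some three-response instance has no $\gamma$-competitive reward of height $1$ with $\gamma>3e^{-\delta b}$.*

The proof is in Appendix A.6.

### 5.2 A Prior over Strengths

Wang et al. soften their threshold for practical robustness, although the hard threshold is optimal in their game. With a prior on the strength, the optimum itself is a soft threshold.

**Theorem 5 (Optimality of soft thresholds).** *Let $u$ be nonconstant. Let the strength equal $\lambda_i$ with probability $\pi_i>0$, where $0<\lambda_1<\dots<\lambda_n$ and $n\ge2$. Let $\phi$ maximize $\sum_i\pi_iU_{\lambda_i}(\phi)$ among rewards of height $1$. Put $m_i=U_{\lambda_i}(\phi)$, $c_i=\pi_i\lambda_i/Z(\lambda_i)$ and*
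$$\Gamma(v)=\frac{\sum_ic_ie^{\lambda_iv}m_i}{\sum_ic_ie^{\lambda_iv}}.$$
*Then $m_1<\dots<m_n$, the function $\Gamma$ is strictly increasing, and*
$$\phi(y)=\begin{cases}0&u(y)\le\Gamma(0),\\ \Gamma^{-1}(u(y))&\Gamma(0)<u(y)<\Gamma(1),\\ 1&u(y)\ge\Gamma(1).\end{cases}$$

The proof is in Appendix A.7. For a single strength, $\Gamma$ would be the constant $m_1$, which is the self-consistent threshold of Wang et al. Uncertainty widens that point into a band. For two strengths, the reward inside the band is
$$\frac1{\lambda_2-\lambda_1}\ln\frac{c_1\,(u-m_1)}{c_2\,(m_2-u)},$$
so the optimal transition is a clipped logit of the utility. Theorem 5 gives a necessary condition. We do not claim that every solution of its equations is optimal.

## 6 Future Work

For $\gamma>\frac12$, our results place $P(R,\gamma)$ between $1+\ln R$ and $2+\log_2R$. We have not determined its exact value there, because the lower bound in Theorem 3 does not cover rewards tailored to the instance. We also assume that the leader knows the base distribution of utility and that the follower optimizes exactly over whole responses. Quantiles estimated from samples and token-level decoders would need separate analyses.

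## 7 Conclusion

A threshold is the best bounded reward when the KL coefficient is known, but its required height grows linearly with the range of possible coefficients. A reward that grows logarithmically in the log-odds of the rank reduces the factor to $1+\ln R$, and no reward does better. A staircase of comparable height matches every tuned threshold at once.

## Appendix A. Omitted Proofs

For the reward under discussion, $Z(\lambda)$ is the partition function and $F(\lambda)=\lambda^{-1}\ln Z(\lambda)$. We use two standard facts throughout.

- **Power means.** For a bounded random variable $V$, the function $\lambda\mapsto\lambda^{-1}\ln\mathbb E[e^{\lambda V}]$ is nondecreasing and lies between $\inf V$ and $\sup V$.
- **Chebyshev's association inequality.** Similarly ordered functions have nonnegative covariance under any law. Since $\frac{d}{d\lambda}U_\lambda(\psi)=\mathrm{Cov}_\lambda(u,\psi)$, the utility of a nondecreasing reward is nondecreasing in $\lambda$.

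### A.1 Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Let $u^+=\mathbb E[u\mid T\ge\lambda]$ and $u^-=\mathbb E[u\mid T<\lambda]$. By Chebyshev's inequality, tilting by $e^{\lambda\psi}$ does not decrease either conditional mean, and $S\ge q$. Therefore
$$G_\lambda(\psi)\ge Su^++(1-S)u^--qu^+-(1-q)u^-=(S-q)(u^+-u^-).$$

Let $k=e^\lambda$, and let $c$ be the value of $u$ at $T=\lambda$. Any reward of height $1$ induces a likelihood ratio $L\in[1/k,k]$ with mean $1$. Its gain is
$$\mathbb E[(L-1)(u-c)]\le(k-1)\,q\,(u^+-c)+(1-1/k)(1-q)(c-u^-).$$
Since $q=1/(1+k)$, both coefficients equal $1-2q$. Hence $G^*_\lambda\le(1-2q)(u^+-u^-)$, which proves the first claim. The second holds because $S-q\ge S(1-2q)$ when $S\ge\frac12$. ∎

**Proof of Lemma 2.** The bounds on $\phi$ follow from the power-mean fact. The same fact shows that
$$D_y(\lambda)=e^{\lambda\phi(y)}-\mathbb E[e^{\lambda\psi}\mid T\in I_y]$$
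is nonnegative for $\lambda\le\lambda_y$ and nonpositive for $\lambda\ge\lambda_y$. Within $[a,b]$, the difference $u(y)-m(\lambda)$ is nonnegative for $\lambda<\lambda_y$ and nonpositive for $\lambda>\lambda_y$. Thus $(u(y)-m(\lambda))D_y(\lambda)\ge0$. Summing against $\rho_0$ gives
$$\sum_y\rho_0(y)\,(u(y)-m(\lambda))\,e^{\lambda\phi(y)}\ \ge\ \mathbb E\big[(u-m(\lambda))e^{\lambda\psi}\big]=0.$$
This says that $U_\lambda(\phi)\ge m(\lambda)$. ∎

### A.2 Proofs of Theorem 2(1) and Corollary 1

**Step 1: the function $A$.** Prékopa's (1973) theorem states that integrating a log-concave function over one of its variables yields a log-concave function of the others. The map $(v,\lambda)\mapsto\lambda\ln(1+v/\lambda)-v$ is concave on $[0,\infty)\times(0,\infty)$, because its first term is the perspective of $\ln(1+v)$. So $\ln A$ is concave on $(0,\infty)$. It is also nonnegative, and therefore
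$$\lambda^{-1}\ln A(\lambda)\text{ is nonincreasing.}\tag{2}$$
Since $A(1)=2$, we get $0\le\eta\le\ln2$. Hence $\psi_{\log}$ is nondecreasing and has height $1+\ln R$.

**Step 2: reduction to exponential weights.** Fix $\lambda\in[a,b]$ and let $w=e^{\lambda\psi_{\log}}$. Since $q(\lambda)/(1-q(\lambda))=e^{-\lambda}$, the claim $\Pr_\lambda(T\ge\lambda)\ge\frac12$ is equivalent to
$$\mathbb E[w\mid T<\lambda]\le e^{-\lambda}\,\mathbb E[w\mid T\ge\lambda].$$

The conditional density of $T$ given $T<\lambda$ is $e^{-t}(1+e^{-\lambda})/(1+e^{-t})^2\le e^{-t}$. As $w=1$ below $a$, the left side is at most $1+\int_a^\lambda we^{-t}dt$.

For $t\ge\lambda$ we have $\Pr(T\ge t\mid T\ge\lambda)=(1+e^\lambda)/(1+e^t)\ge e^{\lambda-t}$. As $w$ is nondecreasing, the right side is at least $\int_\lambda^\infty we^{-t}dt$.

It thus suffices to show that $1+\int_a^\lambda we^{-t}dt\le\int_\lambda^\infty we^{-t}dt$. Put
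$$f(t)=(t/\lambda)^\lambda e^{\lambda-t},\qquad H=e^{\lambda\eta}.$$
After multiplication by $H(a/\lambda)^\lambda$, the desired inequality reads
$$H\,(a/\lambda)^\lambda+\int_a^\lambda f\ \le\ \int_\lambda^bf+Hf(b).\tag{3}$$

**Step 3: the case $b\le1$.** Here $H=1$. The right side of (3) equals $\int_\lambda^\infty(\min\{t,b\}/\lambda)^\lambda e^{\lambda-t}dt\ge1$. For $0<t\le\lambda\le1$ we have $te^{-t}\le\lambda e^{-\lambda}$, so $f(t)\le(t/\lambda)^{\lambda-1}$. Therefore $\int_a^\lambda f\le1-(a/\lambda)^\lambda$, and the left side is at most $1$.

**Step 4: the case $b>1$.** We show that $A(\lambda)=\int_\lambda^\infty f$ lies between the two sides of (3). By (2), $H=A(b)^{\lambda/b}\le A(\lambda)$. By Jensen's inequality,
$$\int_b^\infty f=f(b)\int_0^\infty(1+v/b)^\lambda e^{-v}dv\le f(b)\,A(b)^{\lambda/b}=Hf(b).$$
So the right side of (3) is at least $A(\lambda)$.

For the left side, let $d=\lambda-a$. For $0\le v<\lambda$,
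$$\ln\frac{f(\lambda+v)}{f(\lambda-v)}=2\lambda\operatorname{artanh}(v/\lambda)-2v\ge0,$$
so $\int_a^\lambda f\le\int_\lambda^{\lambda+d}f$. Also $f(t+d)\ge e^{-d}f(t)$ for $t>0$, so
$$H(a/\lambda)^\lambda=H(1-d/\lambda)^\lambda\le e^{-d}A(\lambda)\le\int_{\lambda+d}^\infty f.$$
Adding these two bounds shows that the left side of (3) is at most $A(\lambda)$.

This proves (3). Lemmas 1 and 2 now give a $\frac12$-competitive reward of height $1+\ln R$. ∎

**Proof of Corollary 1.** Let $\psi$ be the logarithmic reward for $[(1+\epsilon)a,(1+\epsilon)b]$, and use the rank reward $(1+\epsilon)^2\psi$. Fix $\lambda\in[a,b]$ and put $\mu=(1+\epsilon)\lambda$. The tilt at strength $\lambda$ is $e^{\mu\psi}\cdot e^{\epsilon\mu\psi}$.

Under the first factor alone, Theorem 2(1) makes $\{T\ge\mu\}$ at least as likely as $\{T<\lambda\}$. The values of $\psi$ on the first event exceed its values on the second by at least $\min\{1-\ln2,\ln(1+\epsilon)\}=\ln(1+\epsilon)$. So the second factor multiplies the odds between these events by at least $(1+\epsilon)^{\epsilon\mu}\ge e^{\epsilon^2\lambda}$.

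Hence $S\ge1/(1+e^{-\epsilon^2a})$, which exceeds both $\frac12$ and $1-e^{-\epsilon^2a}$. Apply Lemmas 1 and 2. ∎

### A.3 Proof of Theorem 2(2)

Fix $n\ge2$ and $M\ge6/\gamma$, and put $\lambda_i=aR^{(i-1)/(n-1)}$ for $1\le i\le n$. The instance has responses $y_0,\dots,y_n$. For $i\ge1$, let $\rho_0(y_i)=e^{-\lambda_i}$ and $u(y_i)=M^i$. The response $y_0$ has the remaining probability and utility $0$. Write $\phi_i=\phi(y_i)$ and $\epsilon=\ln(nM^n)/a$.

For $l\ge1$, the probability of $y_l$ at strength $\lambda_i$ is $\exp(\lambda_i(\phi_l-F(\lambda_i))-\lambda_l)$. Since it is at most $1$,
$$\phi_l\le F(\lambda_i)+\lambda_l/\lambda_i\qquad\text{for all }i,l\ge1.\tag{4}$$

**Lemma 3.** *For sufficiently large $a$, every $\gamma$-competitive reward has the following property. For each $i\ge1$ there is $l\ge i$ with*
$$\phi_l\ge F(\lambda_i)+\lambda_l/\lambda_i-\epsilon.\tag{5}$$

*Proof.* At strength $\lambda_i$, the indicator reward of $y_i$ gives that response probability at least $\frac12$. The base utility is nonnegative and tends to $0$ as $a\to\infty$. So for large $a$ we have $G^*_{\lambda_i}\ge M^i/3$, and hence $U_{\lambda_i}(\phi)\ge\gamma M^i/3\ge2M^{i-1}$.

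The responses $y_0,\dots,y_{i-1}$ contribute at most $M^{i-1}$ to this utility, so the others contribute at least $1$. Some $y_l$ with $l\ge i$ therefore has probability at least $1/(nM^n)$. Taking logarithms gives (5). ∎

Let $\phi$ be $\gamma$-competitive with height $C$. For $i<n$, combine (5) with (4) at strength $\lambda_{i+1}$:
$$F(\lambda_{i+1})-F(\lambda_i)\ge\lambda_l\Big(\frac1{\lambda_i}-\frac1{\lambda_{i+1}}\Big)-\epsilon\ge1-R^{-1/(n-1)}-\epsilon.$$
We have $F(\lambda_1)\ge0$, and (5) with $i=n$ gives $C\ge F(\lambda_n)+1-\epsilon$. Summing,
$$C\ge1+(n-1)\big(1-R^{-1/(n-1)}\big)-n\epsilon.$$
The middle term tends to $\ln R$ as $n\to\infty$. If $C<1+\ln R$, choosing first $n$ and then $a$ large gives a contradiction. ∎

### A.4 Proof of Theorem 1

**Upper bound.** Let $\phi^*$ be an optimal threshold reward at strength $b$. For $\lambda\in[a,b]$ we have $R\lambda\ge b$, so
$$G_\lambda(R\phi^*)=G_{R\lambda}(\phi^*)\ge G^*_b\ge G^*_\lambda .$$
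The last step holds because any reward at strength $\lambda$ can be scaled down to induce the same policy at strength $b$.

**Lower bound.** Let $0<C<R$. Choose $n\ge3$ with $R^{(n-2)/(n-1)}>C$, and put $\tau=\frac12(1-R^{-1/(n-1)})$. Use the instance of Appendix A.3, with $M$ large in terms of $\gamma,\tau,C$, and then $a$ large. Suppose that an SRS reward $\phi$ with multiplier at most $C$ is $\gamma$-competitive.

Take $i=n$ in (5), and $(i,l)=(n,n-1)$ in (4). This gives $\phi_n-\phi_{n-1}\ge2\tau-\epsilon$.

Next take $i=1$ in (5). Since $\phi_l\le C<\lambda_{n-1}/\lambda_1$, the index $l$ is at most $n-2$ for large $a$. Also $F(\lambda_1)\ge\phi_0+a^{-1}\ln\rho_0(y_0)$. By monotonicity of $\phi$, we get $\phi_{n-2}-\phi_0\ge1-o(1)$. Thus for large $a$,
$$\phi_{n-2}-\phi_0\ge\tau\qquad\text{and}\qquad\phi_n-\phi_{n-1}\ge\tau.\tag{6}$$

For a hard threshold, the first inequality forces $m\le u(y_{n-2})$. Then $\phi_{n-1}=\phi_n$, contradicting the second.

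For a sigmoid, put $z_i=\alpha(u(y_i)-m)$. Since $\sigma(z)\le e^z$ and $\sigma'\le\frac14$, the first inequality gives $z_{n-2}\ge\ln(\tau/C)$ and $\alpha M^{n-2}\ge4\tau/C$. Therefore
$$z_{n-1}\ge\ln(\tau/C)+4(M-1)\tau/C.$$
For large $M$ this gives $\phi_n-\phi_{n-1}\le Ce^{-z_{n-1}}<\tau$, again a contradiction.

Finally, a sigmoid with a multiplier $D>C$ can still have height $C$ on this instance, and (6) then holds as before. If $D\le2C$, the argument above applies with $2C$ in place of $C$. If $D>2C$, then $z_i\le0$ for all $i$, and $\frac12\le(\ln\sigma)'\le1$ on this range. The first inequality in (6) gives $\alpha M^{n-2}\ge\ln(\phi_{n-2}/\phi_0)\ge\tau/C$. Hence $\phi_{n-1}\ge\tau e^{(M-1)\tau/(2C)}>C$ for large $M$, a contradiction. ∎

### A.5 Proof of Theorem 3

Write $k=e^\lambda$ and
$$g_k(p)=\frac{kp}{1+(k-1)p}.$$
A reward of height $1$ gives an event of base probability $p$ probability at most $g_k(p)$, with equality for the indicator of the event.

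**Part 1.** Up to null sets, every upper level set of $u$ has the form $\{Q\le p\}$. So it suffices to prove
$$\Pr\nolimits_\lambda(Q\le p)\ge g_k(p)\qquad\text{for all }p\in(0,1),\ \lambda\in[a,b].\tag{7}$$
The bound on $P(R,1)$ then follows from Lemma 2.

Let $C=C_{\rm st}$. We first show that
$$k\le Z(\lambda)\le k^{C-1}.\tag{8}$$
Since $F$ is nondecreasing, it is enough to check the left inequality at $\lambda=a$ and the right one at $\lambda=b$. At $\lambda=a$ we have $q_0=1/(1+k^s)$, so
$$Z\ge1-q_0+q_0k^{1+s}=\frac{k^s(1+k)}{1+k^s}\ge k.$$
At $\lambda=b$ with $j=0$, we have $q_0=1/(1+k)$ and $Z=(k+k^{1+s})/(1+k)\le k^s$. At $\lambda=b$ with $j\ge1$, we have $kq_j=(1-q_0)^{2^j}\le1-q_{j-1}$, so
$$\frac Z{k^{C-1}}\le kq_j+(q_{j-1}-q_j)+\frac{1-q_{j-1}}k=1-\Big(1-\frac1k\Big)(1-q_{j-1}-kq_j)\le1.$$

Now view $w=k^{\psi_{\rm st}}$ as a function of $Q$, and let $W=\int_0^pw$. We must show that $W/Z\ge g_k(p)$.

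*Case $p\le q_j$.* By (8), $W/Z=k^Cp/Z\ge kp\ge g_k(p)$.

*Case $p>q_0$.* By (8), $1-W/Z=(1-p)/Z\le(1-p)/k\le1-g_k(p)$.

*Case $x^2<p\le x$, where $x=q_i$ and $0\le i<j$.* Let $c=w(p)$. Then $w\ge kc$ on $(0,x^2]$, $w=c$ on $(x^2,x]$, and $w\le c/k$ on $(x,1)$. Hence
$$W\ge c\,\big(p+(k-1)x^2\big),\qquad Z-W\le c\,\big(1-p-(1-1/k)(1-x)\big).$$
It follows that
$$(1-p)W-kp\,(Z-W)\ge c\,(k-1)\big(x^2(1-p)-px+p^2\big).$$
Since $p\le\frac12$, the last bracket is at least $(p-x/2)^2+x^2/4\ge0$. Thus $(1-p)W\ge kp(Z-W)$, which is (7).

*Arbitrarily small $a$.* Take instead $s=1$, $q_0=\frac12$ and $j=\lceil\log_2(1+b/\ln2)\rceil$. Then $Z\ge(1+k^2)/2\ge k$ at every strength, and $e^bq_j\le\frac12\le1-q_{j-1}$. So (8) holds on $(0,b]$, and the three cases apply unchanged.

**Part 2.** Let $\psi$ be a rank reward of height $C$ that is $1$-competitive on all instances. The two-response instances with $u=\mathbf 1[Q\le p]$ show that $\psi$ satisfies (7).

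Let $L=e^{\lambda\psi}/Z(\lambda)$ and $h(p)=1+(k-1)p$. Since $h$ is increasing and $g_k'=k/h^2$, inequality (7) gives
$$\mathbb E[L\,h(Q)]\le\int_0^1h\,dg_k=\frac{k\lambda}{k-1}.$$
Also $\mathbb E[1/h(Q)]=\lambda/(k-1)$. By the Cauchy–Schwarz inequality,
$$e^{\lambda(F(\lambda/2)-F(\lambda))}=\big(\mathbb E\sqrt L\big)^2\le\frac{k\lambda^2}{(k-1)^2}.$$
Thus $F(\lambda)-F(\lambda/2)\ge1-\epsilon$ for all $\lambda\in[a,b]$, where $\epsilon\to0$ as $a\to\infty$. Summing over $\lambda=a,2a,\dots,2^ja$ and using $F\ge0$ gives
$$F(b/s)\ge(j+1)(1-\epsilon).$$

The function $z\mapsto F(1/z)=z\ln\mathbb E[e^{\psi/z}]$ is convex, being a perspective of a convex function, and it is at most $C$. Extend it to $z=0$ by its limit. Its chord slope on $[0,s/b]$ is at most its chord slope on $[1/b,2/b]$, which is at most $-(1-\epsilon)b$. Therefore
$$C\ge F(b/s)+s(1-\epsilon)\ge(1-\epsilon)\,C_{\rm st}.$$
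This is impossible for $C<C_{\rm st}$ and large $a$. ∎

### A.6 Proof of Theorem 4

Let $\theta=\sqrt2-1$, so that $\delta=\theta^2=1-2\theta$.

**Part 1.** For $x\in(0,1]$, define
$$h(x)=\big(1-2\sqrt{\delta/x}\big)_+,\qquad\chi(x)=(1-\delta/x)_++h(x).$$
The function $\chi$ is nondecreasing and $\chi(1)=1$. Use the rank reward $\psi(t)=\chi(\min\{t/b,1\})$ for $t>0$, and $\psi(t)=0$ otherwise.

We first show that
$$\chi(x)\le x/z+h(z)\qquad\text{for all }x,z\in(0,1].\tag{9}$$
If $x\le4\delta$, then $h(x)=0$, and (9) follows from $\delta/x+x/z\ge2\sqrt{\delta/z}$.

If $x>4\delta$, then $x>\theta$, so $v\mapsto xv^2-2\theta v$ is increasing for $v\ge1$. Taking $v=z^{-1/2}$ gives $x/z+h(z)\ge x+1-2\theta=x+\delta$. On $[4\delta,1]$ the function $\chi$ is concave, with initial value $\frac34$ and initial slope $3/(16\delta)<1.1$. So $\chi(x)-x\le\frac34-4\delta+0.1(1-4\delta)<\delta$. This proves (9).

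Fix $\lambda\in(0,b]$, and put $w=e^{\lambda\psi}$ and $E=e^{\lambda h(\lambda/b)}$. By (9), $w(t)\le Ee^{\min\{t,b\}}$ for $t>0$. The logistic density is at most $e^{-t}$, so
$$Z\le\tfrac12+(b+1)E\le2bE.$$

Let $S$ and $q$ be as in Lemma 1, and let $w^+=\mathbb E[w\mid T\ge\lambda]$. Since $w$ is nondecreasing and equals $1$ on $\{T\le0\}$, we have $Z\le(1+w^+)/2$. For any $\xi\ge\lambda$, it follows that
$$S-q=\frac{q\,(w^+-Z)}Z\ge\frac{q\,(w^+-1)}{2Z}\ge\frac{q(\xi)\,(w(\xi)-1)}{2Z}\ge\frac{e^{-\xi}\,(w(\xi)-1)}{8bE}.$$

*Case $\lambda\ge\delta b+1$.* Take $\xi=\lambda$. Then $w(\xi)=e^{\lambda-\delta b}E\ge2$, so $S-q\ge e^{-\delta b}/(16b)$.

*Case $\lambda<\delta b+1$.* Take $\xi=\delta b+1\le b$. Then $\psi(\xi)\ge1/\xi\ge1/b$, so $w(\xi)-1\ge\lambda/b$. Also $\ln E=(\lambda-2\sqrt{\delta b\lambda})_+\le(\lambda-\delta b)_+\le1$, and $1-2q=\tanh(\lambda/2)\le\lambda/2$. Hence $(S-q)/(1-2q)\ge e^{-\delta b}/(4e^2b^2)$.

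In both cases the ratio in Lemma 1 is at least $e^{-\delta b}/(30b^2)$. Lemma 2 completes the proof.

**Part 2.** Let $K=e^b$. Give $y_1$ base probability $K^{-\theta}$ and utility $1$. Give $y_2$ base probability $K^{-1}$ and utility $K^{1/4}$. Give $y_0$ the remaining probability and utility $0$. The strength $\theta b$ lies in $[a,b]$ because $R\ge1/\theta$. The indicator rewards of $y_1$ and $y_2$ show that, as $b\to\infty$,
$$G^*_{\theta b}\ge\tfrac12-o(1),\qquad G^*_b\ge\big(\tfrac12-o(1)\big)K^{1/4}.$$

Let $\phi$ have height $1$. If $\phi(y_1)\le1-\theta$, then $Z(\theta b)\ge1$ gives
$$G_{\theta b}(\phi)\le K^{-\theta^2}+K^{\theta-3/4}=(1+o(1))K^{-\delta}.$$
If $\phi(y_1)>1-\theta$, then $Z(b)\ge K^{1-2\theta}=K^\delta$, and so
$$G_b(\phi)\le1+K^{1/4-\delta}=(1+o(1))K^{1/4-\delta}.$$
In either case, a $\gamma$-competitive reward has $\gamma\le(2+o(1))K^{-\delta}$. ∎

### A.7 Proof of Theorem 5

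The maximizer $\phi$ is not constant, because a constant reward has zero gain while the indicator of the best responses has positive gain.

Let $\psi$ be a nondecreasing rank reward such that $\psi(T)$ has the same law as $\phi$ under $\rho_0$. The two rewards have the same partition functions. The Hardy–Littlewood rearrangement inequality states that, among all couplings of two given laws, the comonotone coupling maximizes the expected product. Applied to $u$ and $e^{\lambda\phi}$, it gives $U_\lambda(\psi)\ge U_\lambda(\phi)$ for every $\lambda>0$.

Lemma 2 on $[\lambda_1,\lambda_n]$ now yields a reward $\phi'$ of height $1$ with
$$U_{\lambda_i}(\phi')\ge U_{\lambda_i}(\psi)\ge m_i\qquad\text{for all }i.$$
Since $\phi$ is optimal, all these inequalities are equalities. Both $u$ and $\psi$ are nonconstant nondecreasing step functions of $T$, so $\mathrm{Cov}_\lambda(u,\psi)>0$. Hence $m_1<\dots<m_n$.

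The derivative $\Gamma'(v)$ is the covariance of $\lambda_i$ and $m_i$ under weights proportional to $c_ie^{\lambda_iv}$. It is therefore positive.

Finally,
$$\frac{\partial}{\partial\phi(y)}\sum_i\pi_iU_{\lambda_i}(\phi)=\rho_0(y)\sum_ic_ie^{\lambda_i\phi(y)}\,(u(y)-m_i),$$
which has the sign of $u(y)-\Gamma(\phi(y))$. At a maximum over $[0,1]^Y$, we thus have $u(y)\le\Gamma(\phi(y))$ whenever $\phi(y)<1$, and $u(y)\ge\Gamma(\phi(y))$ whenever $\phi(y)>0$. Since $\Gamma$ is continuous and strictly increasing, these two conditions give the stated formula. ∎
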